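# SHARP EXPONENTS FOR LINEAR CONVERGENCE OF THE CUBICALLY REGULARIZED GAUSS–NEWTON METHOD TO 2-REGULAR AND TRIPLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Gauss–Newton method with cubic regularization parameter $\chi\|\Phi(u)\|^\theta$ and exactly solved subproblems, near singular solutions of a smooth unconstrained square system $\Phi(u)=0$. Izmailov and Solodov proved that for $\theta\ge1$ the method converges with ratio $1/2$ within a cone around any 2-regular null direction. We show that the bound $\theta\ge1$ is optimal, and identify the cases in which it can be lowered to $\theta>1/2$. Our main result concerns triple solutions (corank one, multiplicity three), where 2-regularity fails. For each $\chi>0$, local R-linear convergence from a set of density one holds at every triple solution if and only if $1<\theta<3/2$. In this range all nearby starting points give convergence, even on problems where Newton's method is repelled. For $\theta=1$, a polynomial example in the plane has error of exact order $k^{-4}$, and for $\theta\ge3/2$ another one repels the iterates. A third example shows that no exponent serves all corank-one solutions of multiplicities three and four.

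**Key words:** nonlinear equation; Gauss–Newton method; cubic regularization; singular solution; 2-regularity; multiplicity; lower bound; linear convergence.

**AMS subject classifications.** 65H10, 65J15, 49M15.

## 1 Introduction

We consider the equation

$$\Phi(u)=0, \tag{1.1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$ is infinitely differentiable, near a solution $\bar u$ at which $\Phi'(\bar u)$ is singular. The Gauss–Newton method with cubic regularization moves from $u$ to $u^+=u+v$, where $v$ solves

$$\text{minimize}\quad \tfrac12\|\Phi(u)+\Phi'(u)v\|^2+\tfrac13\sigma\|v\|^3,\qquad \sigma=\chi\|\Phi(u)\|^\theta. \tag{1.2}$$

Here $\chi>0$ and $\theta\ge0$ are fixed, and $v=0$ if $\Phi(u)=0$. Where $\Phi(u)\ne0$, the step is unique, depends continuously on $u$, and satisfies

$$\Phi'(u)^\top r+\lambda v=0,\qquad r=\Phi(u)+\Phi'(u)v,\qquad \lambda=\sigma\|v\|. \tag{1.3}$$

Comparison with $v=0$ gives $\|r\|\le\|\Phi(u)\|$.

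Cubic regularization originates in optimization [2, 3]. The scheme (1.2) was analyzed by Izmailov and Solodov [1], who proved local quadratic convergence under an error bound for $\theta\le1$. Their result for singular solutions builds on [4, 5, 6] and reads as follows. Let $\bar v\in\ker\Phi'(\bar u)$ be a unit vector, let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$, and define

$$\mathcal B:\ker\Phi'(\bar u)\to(\operatorname{im}\Phi'(\bar u))^\perp,\qquad \mathcal Bv=\Pi\Phi''(\bar u)[\bar v,v].$$

The mapping $\Phi$ is *2-regular* at $\bar u$ in the direction $\bar v$ if $\mathcal B$ is invertible. Put

$$K_{\varepsilon,\delta}=\Big\{u\ \Big|\ 0<\|u-\bar u\|\le\varepsilon,\ \Big\|\frac{u-\bar u}{\|u-\bar u\|}-\bar v\Big\|\le\delta\Big\}.$$

By [1, Theorem 4.2], 2-regularity and $\theta\ge1$ imply the following property.

**(C)** For all $\widehat\varepsilon,\widehat\delta>0$ there are $\varepsilon,\delta>0$ such that every sequence of iterates started in $K_{\varepsilon,\delta}$ stays in $K_{\widehat\varepsilon,\widehat\delta}$ and satisfies $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\to1/2$.

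We ask how far each of the two hypotheses can be relaxed. Section 2 keeps 2-regularity and determines exactly when (C) holds. Sections 3–5 drop 2-regularity and treat the simplest solutions where it fails, those of corank one and multiplicity three. Section 3 estimates a single step. Section 4 proves convergence for $1<\theta<3/2$ and classifies the possible rates. Section 5 gives lower bounds showing that this range cannot be enlarged, and that the result does not extend to multiplicity four. In particular, $\theta=1$, the only exponent covered by both results of [1] quoted above, lies outside the range.

The threshold $\theta=1$ has a simple origin. A step of length $\xi$ along a curved valley of $\|\Phi\|$ leaves a residual of order $\xi^2$. This raises $\sigma$ and shortens the next step. On a logarithmic scale, the feedback has multiplier $-\theta$. For $\theta>1$, slow steady motion along the valley is therefore unstable. At a triple solution with $\theta<3/2$, it gives way to an alternation of almost full Newton steps and short steps that return to the valley.

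The closest earlier work without 2-regularity is that of Griewank and Osborne [7]. They found that at such irregular singularities Newton's method may converge with a ratio near $2/3$, diverge, or behave chaotically. Example 5.2 below is an instance of their divergence phenomenon, arranged to survive regularization. Sets of starting points of density one were used for singular equations by Griewank [4]. The slowdown of Levenberg–Marquardt methods in curved valleys motivates geodesic acceleration [8]. Davis, Drusvyatskiy and Jiang [9] obtain nearly linear convergence of gradient descent under fourth-order growth by prescribing an alternation of short and long steps, whereas here the alternation is produced by the unmodified rule (1.2). Special methods for corank-one polynomial systems converge superlinearly [10, 11]; our lower bounds concern (1.2) only.

Norms are Euclidean, and $B(u,\varepsilon)$ is a closed ball. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A superscript $+$ marks the value of a quantity at $u^+$. The *density* of a set $S$ at $\bar u$ is the limit of $\operatorname{vol}(S\cap B(\bar u,t))/\operatorname{vol}B(\bar u,t)$ as $t\to0+$. In all proofs we take $\bar u=0$.

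## 2 Linear convergence under 2-regularity

**Theorem 2.1** *Let $\Phi$ be 2-regular at a solution $\bar u$ in a unit direction $\bar v\in\ker\Phi'(\bar u)$, and let $\chi>0$.*

*(a) If $0\le\theta\le1/2$, then (C) fails.*

*(b) If $1/2<\theta<1$, then (C) holds if and only if $\Phi'(\bar u)=0$ or $\bar v$ is an eigenvector of $\mathcal B^\top\mathcal B$.*

**Proof.** Put $A=\Phi'(0)$, $J=\Phi'(u)$ and $t=\|u\|$, and let $u_1$ be the orthogonal projection of $u$ onto $(\ker A)^\perp$. Limits refer to $u\in K_{\varepsilon,\delta}$ with $\varepsilon,\delta\to0$.

As a map from $(\ker A)^\perp\oplus\ker A$ to $\operatorname{im}A\oplus(\operatorname{im}A)^\perp$, $J$ has a uniformly invertible first diagonal block, off-diagonal blocks $O(t)$, and second diagonal block $t(\mathcal B+o(1))$. Block inversion, as in [4], gives $tJ^{-1}\to\mathcal B^{-1}\Pi$. Hence

$$W:=t^2(J^\top J)^{-1}\to W_0,$$

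where $W_0$ equals $(\mathcal B^\top\mathcal B)^{-1}$ on $\ker A$ and vanishes on $(\ker A)^\perp$.

Taylor's formula gives $\Phi(u)-\frac12J(u+u_1)=O(t\|u_1\|+t^3)$. Together with (1.3), this shows that the Newton step $v_N=-J^{-1}\Phi(u)$ and the step $v$ satisfy

$$v_N=-\tfrac12u+O(\|u_1\|+t^2),\qquad v=(I+\mu W)^{-1}v_N,\qquad \mu=\lambda/t^2. \tag{2.1}$$

On a small fixed cone we thus have $t/3\le\|v_N\|\le2t/3$, $\|v\|\le2t/3$ and $\|u^+\|\ge t/3$. Since $J^{-1}=O(1/t)$, we also have $t^2=O(\|\Phi(u)\|)$.

(a) If (C) holds, then arbitrarily small cones contain points at which $\|v\|\ge(1/2-o(1))t$. At these points $\mu=\sigma\|v\|/t^2\ge\mu_0$ for a constant $\mu_0>0$, because $\theta\le1/2$. By (2.1),

$$\|v\|/t\le\tfrac12\|(I+\mu_0W_0)^{-1}\bar v\|+o(1).$$

The norm on the right is less than 1, a contradiction.

(b) By (1.3), $A^\top r=-\lambda v+O(t\|r\|)=O(t^2)$, while $r=Au^++O(t^2)$. Therefore $u_1^+=O(t^2)=O(\|u^+\|^2)$. At any point with $u_1=O(t^2)$ we have $\sigma=O(t^{2\theta})$. Since $v-v_N=-\mu Wv=O(\sigma)$, it follows that

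$$u^+=\tfrac12u+O(t^{2\theta}). \tag{2.2}$$

Thus (2.2) holds at every $u^k$ with $k\ge1$, as long as the iterates remain in the fixed cone. Their norms then decrease geometrically, and their directions change by $O(\|u^k\|^{2\theta-1})$ per step, hence by $O(\|u^1\|^{2\theta-1})$ in total. By induction, (C) is equivalent to the following condition on the first step:

$$u^+/\|u^+\|\to\bar v. \tag{2.3}$$

If $A=0$, then $u_1=0$, and (2.2) gives (2.3). If $W_0\bar v=\omega\bar v$, then $\omega>0$ and

$$(I+\mu W)^{-1}\bar v-\frac{\bar v}{1+\mu\omega}=\frac{\mu}{1+\mu\omega}(I+\mu W)^{-1}(W_0-W)\bar v\to0$$

uniformly in $\mu\ge0$. So (2.1) gives (2.3).

Suppose that neither alternative holds. Take $d\in(\ker A)^\perp\setminus\{0\}$ and $u=h\bar v+h^{1/\theta}d$ with $h\to0+$. As $1<1/\theta<2$, we have $t/h\to1$ and $\sigma\asymp t$, so $\mu\asymp\|v\|/t$ is bounded. Then (2.1) gives $\|v\|\asymp t$, whence $\mu\asymp1$. Along a subsequence, $\mu\to\mu_0>0$ and

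$$u^+/t\to\bar v-\tfrac12(I+\mu_0W_0)^{-1}\bar v.$$

This vector is not a multiple of $\bar v$, so (2.3) fails. ∎

The eigenvector condition is automatic in corank one. Also, [1, Example 4.1] has $\Phi'(\bar u)=0$. Hence the slow convergence observed there numerically for $\theta=0.6$ and $0.9$ cannot persist, in exact arithmetic, as the starting point tends to $\bar u$ along a 2-regular direction.

The restriction $\theta\ge1$ is nevertheless needed in general. In the next example, convergence to $\bar u$ itself is lost.

**Example 2.1** Let $1/2<\theta<1$, $u=(x_1,x_2,y)$, $\ell=3x_2-2x_1$, and

$$\Phi(u)=\big(\ell\,(4x_1-3x_2),\ 5\ell\,(2x_1-x_2),\ y\big).$$

At $u=(t,t,y)$ with $t>0$, we have $\Phi(u)=(t^2,5t^2,y)$ and $\Phi'(u)=\operatorname{diag}(2t,10t,1)$. In particular, $\Phi$ is 2-regular at $0$ in the direction $(1,1,0)$. With $\mu=\lambda/t^2$, (1.3) gives

$$v_1=-\frac{2t}{4+\mu},\qquad v_2=-\frac{50t}{100+\mu},\qquad \frac{\ell^+}{t}=1+\frac4{4+\mu}-\frac{150}{100+\mu}.$$

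The last expression equals $1/2$ at $\mu=0$ and $-1/12$ at $\mu=20$, so it has a positive zero.

Fix $\nu\in(1,1/\theta)$ and let $t\to0$. For $y=0$ we have $\mu=O(t^{2\theta-1})\to0$. For $y=t^\nu$ we have $\mu\to\infty$, since bounded $\mu$ would give $\|v\|\asymp t$ and $\mu\asymp t^{\nu\theta-1}$. By continuity, for every small $t$ some $y\in(0,t^\nu)$ gives $\ell^+=0$.

From then on, the subproblems leave $x_1$ and $x_2$ unchanged, at values at least $t/2$. Hence every cone $K_{\varepsilon,\delta}$ contains starting points whose iterates do not converge to $0$.

## 3 The step near a solution of corank one

From now on, $\ker\Phi'(\bar u)$ is spanned by the unit vector $\bar v$. The method is invariant under orthogonal changes of coordinates in the domain and in the range. We may therefore write $u=(x,y)\in\mathbb R\times\mathbb R^{p-1}$, $\bar v=(1,0)$ and $\Phi=(F,G)$, where $F$ is scalar,

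$$F'(0)=0,\qquad G_x(0)=0,\qquad G_y(0)\text{ is invertible}.$$

If $p=1$, then $y$ and $G$ are absent.

Put $e=G(u)$. Then $(x,e)$ are local coordinates, $y=O(x^2+\|e\|)$, and $F(u)=f(x,e)$ for a smooth $f$ with $f'(0)=0$. The solution has *multiplicity* $m$ if

$$f(x,0)=cx^m+O(|x|^{m+1}),\qquad c\ne0.$$

Multiplicity two is equivalent to 2-regularity in the direction $\bar v$. We call a corank-one solution of multiplicity three a *triple solution*.

Assume that the multiplicity is finite, and define

$$\varphi=\|\Phi(u)\|,\qquad s=f_x(x,e),\qquad g=\nabla_ef(x,e),\qquad \rho=f(x,e)-\langle g,e\rangle.$$

Then $g=O(\|u\|)$ and

$$\varphi\asymp|x|^m+\|e\|,\quad s=mcx^{m-1}+O(|x|^m+\|e\|),\quad \rho=cx^m+O(|x|^{m+1}+\|e\|^2). \tag{3.1}$$

Write $v=(\xi,\zeta)$ and $r=(r_0,r_1)$. By the definition of $r$ and, for bounded $v$, by Taylor's formula,

$$G_y\zeta=r_1-e-G_x\xi,\qquad e^+=r_1+\tfrac12G''(u)[v,v]+O(\|v\|^3). \tag{3.2}$$

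Finally, let

$$\tau=\frac{s\rho}{s^2+\lambda},\qquad w=\min\Big\{\Big|\frac\rho s\Big|,\ \Big(\frac{|s\rho|}{\sigma}\Big)^{1/2}\Big\},$$

with $\tau=w=0$ if $s=0$.

**Lemma 3.1** *For any $\chi>0$ and $\theta\ge0$, as $u\to0$ with $u\ne0$,*

$$\zeta=O(\varphi+\|u\||\xi|), \tag{3.3}$$

$$s\rho+(s^2+\lambda)\xi=O\big(\lambda\|u\|(\varphi+\|u\||\xi|)\big), \tag{3.4}$$

$$\xi=-(1+o(1))\tau+O(\|u\|\varphi),\qquad \xi=O(w+\|u\|\varphi), \tag{3.5}$$

$$r_1=O\big(\lambda\|\zeta\|+\|u\|(|\rho|+|s\xi|)\big). \tag{3.6}$$

*On any set where $\varphi=O(w)$, we also have $|\xi|\asymp\|v\|\asymp w$ and $\xi=-(1+o(1))\tau$.*

**Proof.** Estimate (3.3) follows from (3.2) and $\|r_1\|\le\varphi$.

Since $F'(u)v=s\xi+\langle g,G'(u)v\rangle$, we have $r_0=\rho+s\xi+\langle g,r_1\rangle$. With $h=r_1+r_0g$, this identity and (1.3) become

$$(1+\|g\|^2)r_0=\rho+s\xi+\langle g,h\rangle,\qquad sr_0+\langle G_x,h\rangle+\lambda\xi=0,\qquad G_y^\top h=-\lambda\zeta.$$

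The third equation gives $h=O(\lambda\|\zeta\|)$, and then the first gives (3.6). Eliminating $r_0$ from the first two equations and using (3.3) gives (3.4).

Division of (3.4) by $s^2+\lambda$ yields the first relation in (3.5); if $s^2+\lambda=0$, then $\xi=\tau=0$. The second relation follows from the first, because $|\tau|\le|\rho/s|$ and $|\tau\xi|\le|s\rho|/\sigma$.

If $\varphi=O(w)$, then $v=O(w)$, $\tau=O(w)$ and $\lambda=O(\sigma w)$. The last bound shows that $|\tau|$ is at least a constant times $\min\{|\rho/s|,\,|s\rho|/(\sigma w)\}\ge w$. The remaining assertions now follow from (3.5). ∎

## 4 Linear convergence to triple solutions

**Theorem 4.1** *Let $\bar u$ be a triple solution of (1.1), let $\chi>0$, and let $1<\theta<3/2$. For every $\varepsilon>0$ and every $u^0$ close enough to $\bar u$, the iterates stay in $B(\bar u,\varepsilon)$ and converge to $\bar u$ in one of the following ways.*

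*(a) Linearly. If $\Phi''(\bar u)[\bar v,\bar v]=0$, the ratios $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|$ tend to $2/3$. Otherwise they tend to $2/3$ along the indices of one parity, and to $1$ along the others.*

*(b) R-superlinearly, or in finitely many steps.*

*(c) Sublinearly, with $\|u^k-\bar u\|\asymp k^{-(2+2\theta)/(3-2\theta)}$.*

*The starting points of type (a) have density one at $\bar u$. If $\Phi''(\bar u)[\bar v,\bar v]=0$, type (c) does not occur. Otherwise every cone $K_{\varepsilon,\delta}$ contains starting points of type (c).*

We begin with some estimates under these assumptions. Put $b=\frac12G_{xx}(0)$, so that $\Phi''(0)[\bar v,\bar v]=(0,2b)$, and let $N=\max\{|x|,\|e\|^{1/2}\}$. Then $u=O(N)$, $\varphi=O(N^2)$, $s=O(N^2)$ and $\rho=O(N^3)$.

If $\|e\|\le\delta_0x^2$ with a small fixed $\delta_0>0$, then (3.1) gives $0<\tau/x\le0.35$ for small $x$. If $\|e\|\ge\delta x^2$ with any fixed $\delta>0$, then $\varphi\asymp N^2$, and $w=O(N^{5/2-\theta})=o(N)$. In both cases, Lemma 3.1 gives $\xi=O(N)$, $\zeta=O(N^2)$ and $r_1=O(N^4)$. By (3.2),

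$$e^+=b\xi^2+O(N^3). \tag{4.1}$$

In particular, for fixed $\delta>0$,

$$\|e\|\ge\delta x^2\quad\Longrightarrow\quad \xi=O(N^{5/2-\theta}),\qquad e^+=O(N^{5-2\theta}). \tag{4.2}$$

For $M\ge1+\|b\|$, let $D_M=\{u\mid x\ne0,\ \|e\|\le Mx^2\}$. On this set, $N\asymp|x|$ and $\|u\|=(1+o(1))|x|$. The two cases above, (3.5) and (4.1) show that for small $u\in D_M$,

$$0.6\le x^+/x\le1.1,\qquad u^+\in D_M. \tag{4.3}$$

The condition $1<\theta<3/2$ is equivalent to $3/\theta<5-2\theta$. Fix $\gamma$ strictly between these two numbers, so that $2<\gamma<3$, and define the open set

$$L=\{u\mid \|e\|<|x|^\gamma\}.$$

When $b\ne0$, define also

$$\alpha=\frac5{1+\theta}\in\Big(2,\frac52\Big),\qquad \kappa=\Big(\frac{3c^2\|b\|}{\chi}\Big)^{1/(1+\theta)},\qquad R(u)=\log\frac{\|e\|}{\kappa|x|^\alpha}.$$

**Lemma 4.1** *Fix $M\ge1+\|b\|$ and $\eta>0$. If $u^0\in D_M$ is small enough, then $u^k\in D_M$ and $|x_k|\le2|x_0|$ for all $k$. A sequence that enters $L$ is of type (a). If the sequence never enters $L$, then $b\ne0$, $|R(u^k)|<\eta$ for all $k$, and the sequence is of type (c).*

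**Proof.** On $L$ we have $\lambda=O(|x|^{\gamma\theta+1})=o(s^2)$. By (3.1), (3.5) and (4.1),

$$x^+/x\to2/3,\qquad e^+/(x^+)^2\to b/4\qquad\text{as }u\in L\text{ tends to }0. \tag{4.4}$$

If $b=0$, then (4.1) maps all small points of $D_M$ into $L$, and the lemma follows.

Let $b\ne0$. For small $u\in L$, (4.4) shows that $u^+\notin L$ and that (4.2) applies at $u^+$. Hence $x^{++}/x^+=1+o(1)$ and $u^{++}\in L$. A sequence entering $L$ thus returns to it at exactly every second step, and is of type (a).

Next consider the intermediate region

$$I_\delta=\{u\mid \delta^{-1}|x|^{3/\theta}<\|e\|<\delta x^2\},$$

which shrinks to the origin as $\delta\to0$. For fixed $\delta$, any small $u\in D_M\setminus I_\delta$ reaches $L$ within two steps. Indeed, if $\|e\|\ge\delta x^2$, then $u^+\in L$ by (4.2). If $\|e\|\le\delta^{-1}|x|^{3/\theta}$, then $\lambda=O(x^4)$, so $|\xi|\asymp|x|$ by (3.5). Then $\|e^+\|\asymp(x^+)^2$ by (4.1), and $u^{++}\in L$ by (4.2).

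On $I_\delta$, let $o(1)$ refer to $\delta\to0$. Up to factors $1+o(1)$, we have $s=3cx^2$, $\rho=cx^3$ and $\varphi=\|e\|$. Consequently,

$$w^2=|s\rho|/\sigma=o(x^2),\qquad |x|^3=o(w^2),\qquad \varphi=o(w).$$

Lemma 3.1 gives $|\xi|\asymp w$ and $\zeta=o(w)$. Hence $\lambda=(1+o(1))\sigma|\xi|$ and $s^2/\lambda\asymp w|s/\rho|=o(1)$. The relation $\xi=-(1+o(1))\tau$ now becomes

$$x\xi<0,\qquad \xi^2=(1+o(1))\frac{3c^2|x|^5}{\chi\|e\|^\theta}. \tag{4.5}$$

Moreover, $x^+=(1+o(1))x$, and $\|e^+\|=(1+o(1))\|b\|\xi^2$ by (4.1). Therefore

$$R(u^+)=-\theta R(u)+o(1). \tag{4.6}$$

Choose $\delta$ so small that these estimates apply and the error in (4.6) is at most $(\theta-1)\eta/2$. Then take $u^0$ small. While the iterates are in $I_\delta$, $|x_k|$ decreases. Once an iterate is outside $I_\delta$, the sequence enters $L$ within two steps. Together with (4.3) and (4.4), this proves $|x_k|\le2|x_0|$.

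A sequence that never enters $L$ stays in $I_\delta$, where $|x|^3\le\|e\|\le x^2$. By (4.3),

$$|R(u^k)|\le|\log\kappa|+\big|\log|x_k|\big|=O(k).$$

If $|R(u^j)|\ge\eta$ for some $j$, then (4.6) makes $|R(u^k)|$ grow by a factor at least $(1+\theta)/2$ at every later step, which is impossible. So $|R(u^k)|<\eta$ for all $k$.

Now (4.5) gives $|x_k|-|x_{k+1}|\asymp|x_k|^{\alpha/2}$. The increments of $|x_k|^{1-\alpha/2}$ are thus bounded above and below by positive constants. Hence $|x_k|\asymp k^{-2/(\alpha-2)}$, which is (c). ∎

**Proof of Theorem 4.1.** *Convergence.* Take $M=1+\|b\|$. At a nonzero point outside $D_M$, we have $N=\|e\|^{1/2}$, and (4.2) applies. If $u^+\notin D_M$ as well, then $N^+=O(N^{5/2-\theta})$, where $5/2-\theta>1$. If $u^+\in D_M$, then $|x^+|\le2N$.

So a sequence started near $0$ either never enters $D_M$ and is of type (b), or enters it near $0$ and is governed by Lemma 4.1. This proves the containment, the classification, and the absence of type (c) when $b=0$.

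*Existence of type (c).* Let $b\ne0$, fix a small $x>0$, and consider the starting points with

$$e=\vartheta x^2b/\|b\|,\qquad 0\le\vartheta\le1.$$

They belong to $D_M$. Since $y=O(x^2)$, they belong to any prescribed $K_{\varepsilon,\delta}$ if $x$ is small.

For $j=0,1$, let $\Omega_j$ be the set of $\vartheta$ such that $u^k\in L$ for some $k\equiv j\pmod2$. These sets are open in $[0,1]$ by continuity of the step. They are disjoint, because a sequence returns to $L$ at exactly every second step. Also $0\in\Omega_0$, and $1\in\Omega_1$ by (4.2). By connectedness, some $\vartheta$ belongs to neither set. Its sequence is of type (c) by Lemma 4.1.

*Density.* Let $E$ be the set of starting points near $0$ whose iterates never enter $L$. It is relatively closed. If $p=1$, then $E=\{0\}$, so let $p\ge2$. By Fubini's theorem and dominated convergence, it suffices to prove that for almost every $d\in\mathbb R^{p-1}$,

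$$\operatorname{meas}\{x\in[-t,t]\mid(x,td)\in E\}=o(t)\qquad\text{as }t\to0+. \tag{4.7}$$

By (3.1) and $e=G_y(0)y+O(\|u\|^2)$, there are a linear form $s_0$ and a quadratic form $\rho_0$ such that

$$s=s_0(y)+O(\|u\|^2),\qquad \rho=\rho_0(y)+O(\|u\|^3).$$

Fix $d\ne0$, with $s_0(d)\ne0$ unless $s_0\equiv0$. Let $y=td$. All estimates below are uniform in $|x|\le t$.

We have $\varphi\asymp t$ and $\sigma=(1+O(t))\sigma_0$, where $\sigma_0=\chi\|G_y(0)y\|^\theta$. If $s_0(d)\ne0$, then $w\le|\rho/s|=O(t)$. If $s_0\equiv0$, then $w^2=O(t^{4-\theta})$. In both cases, Lemma 3.1 and (3.2) give

$$v=O(t),\qquad r_1=O(t^3),\qquad \zeta=-y+O(t^2).$$

Substituting these relations into (3.4), we get

$$H(\xi):=s_0(y)\rho_0(y)+\Big(s_0(y)^2+\sigma_0\sqrt{\xi^2+\|y\|^2}\Big)\xi=O(t^4).$$

The function $H$ does not depend on $x$, and $H'\ge\sigma_0\|y\|\asymp t^{1+\theta}$. Its unique zero $\widehat\xi$ therefore satisfies $\xi=\widehat\xi+O(t^{3-\theta})$.

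Put $\widehat v=(\widehat\xi,-y)$ and $\widehat e=\frac12G''(0)[\widehat v,\widehat v]=O(t^2)$, both independent of $x$. Since $4-\theta>5/2>\alpha$, (3.2) gives

$$x^+=x+\widehat\xi+o(t),\qquad e^+=\widehat e+O(t^{4-\theta})=\widehat e+o(t^\alpha).$$

Fix $\delta>0$ and suppose that $|x+\widehat\xi|\ge\delta t$. Then $u^+\in D_M$ for some $M$ independent of $t$ and $x$. If also $(x,td)\in E$, Lemma 4.1 shows that $b\ne0$ and that $R(u^+)\to0$ uniformly as $t\to0$. Thus

$$\kappa|x+\widehat\xi|^\alpha=\|\widehat e\|+o(t^\alpha),$$

which confines $x$ to two intervals of length $o(t)$. The measure in (4.7) is therefore at most $2\delta t+o(t)$. As $\delta$ is arbitrary, (4.7) follows. ∎

The sequences of type (c) show that the set of density one in Theorem 4.1 cannot, in general, be replaced by a whole cone as in (C).

## 5 Lower bounds

Let $S_\varepsilon$ be the set of starting points whose iterates stay in $B(\bar u,\varepsilon)$ and converge to $\bar u$ at least R-linearly. We call $\bar u$ *linearly attracting* if $S_\varepsilon$ has density one at $\bar u$ for every $\varepsilon>0$.

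We shall use the following observation. Suppose that, for every $M>1$, an assertion holds at all small nonzero points with $\|y\|\le M|x|$. Then it holds on a set of density one. For $p\ge2$, the same is true of the sectors $|x|/M\le\|y\|\le M|x|$.

**Proposition 5.1** *If $\bar u$ is any triple solution, $\chi>0$ and $0\le\theta<1$, then $S_\varepsilon$ has density zero at $\bar u$ for all small $\varepsilon>0$.*

**Proof.** If $\|y\|\le M|x|$, then $e=O(|x|)$, and (3.1) gives $s\rho=O(x^2\varphi)$. Hence $w^2=O(x^2\varphi^{1-\theta})=o(x^2)$. Lemma 3.1 and (3.2) yield $\xi=o(|x|)$, $v=O(|x|)$ and $e^+=O(x^2)$, so that $y^+=O(x^2)$.

Thus small points of this sector are mapped into $\{x\ne0,\ \|y\|\le|x|\}$. The iterates remain in the latter set while they stay in a small fixed ball. If they converge to $0$, then $\|u^{k+1}\|/\|u^k\|\to1$. ∎

For $\theta=1$, the multiplier in (4.6) is $-1$, and the outcome depends on terms of higher order.

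**Example 5.1** Let $\theta=1$ and $\Phi(x,y)=(cx^3,\ y-x^2)$, with $c>0$. *If $c/\chi$ is small enough, then $\|u^k\|\asymp k^{-4}$ for all starting points in a set of density one.*

Here $s=3cx^2$ and $\rho=cx^3$. By (1.3), $r_1=-\lambda\zeta$, so $e^+=-\xi^2-\lambda\zeta$. By symmetry, assume $x>0$.

If $|y|\le Mx$, then $0<\tau\le x/3$, $v=O(x)$ and $\lambda\zeta=O(x^3)$. By (3.5), the first step leads into the region $\{x>0,\ |e|\le x^2\}$. We restart the indexing there.

In this region, $cx^3\le\varphi\le2x^2$ and $x^{3/2}=O(w)$. Lemma 3.1 gives $\xi=-qx$ with $q>0$, and $\zeta=O(x^{1/2}|\xi|)$. Hence $\lambda=\chi\varphi qx(1+O(x))$, and (3.4) becomes

$$\chi\varphi q^2=3c^2x^3(1-3q)(1+O(x)). \tag{5.1}$$

In particular, $q^2\le4c/\chi$ for small $x$, so $q$ can be made smaller than any given absolute constant. Also $|e^+|=q^2x^2(1+O(x))$. The region is therefore invariant, $x_{k+1}=(1-q_k)x_k$, and

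$$q_k^2x_k^2(1-O(x_k))\le\varphi_{k+1}\le x_k^2(q_k^2+O(x_k)). \tag{5.2}$$

Apply, in this order, (5.1) at $k+1$, the lower bound in (5.2), (5.1) at $k$, and the upper bound in (5.2) at $k-1$. This gives

$$\frac{q_{k+1}^2}{1-3q_{k+1}}\le\frac{\varphi_k}{x_k^2}\,\frac{(1-q_k)^3}{1-3q_k}\,(1+O(x_k))\le\frac{q_{k-1}^2}{(1-q_{k-1})^2}\,\frac{(1-q_k)^3}{1-3q_k}+O(x_k). \tag{5.3}$$

Let $Q_k=\max\{q_{k-1},q_k\}$. By (5.1) and (5.2), $x_k\le CQ_k^2(Q_k^2+x_k)$ for a constant $C$. Considering the cases $CQ_k^2\le1/2$ and $CQ_k^2>1/2$ separately, we obtain

$$x_k=O(Q_k^4). \tag{5.4}$$

The last term of (5.3) is thus $O(x_0^{1/8}Q_k^{7/2})$, and is at most $Q_k^{7/2}$ for small $x_0$. So the right-hand side of (5.3) is at most $Q_k^2(1+2Q_k+O(Q_k^{3/2}))$, with an absolute constant. Taking reciprocals and completing squares yields

$$\Big(\frac1{q_{k+1}}-\frac32\Big)^2\ge\Big(\frac1{Q_k}-1\Big)^2-O(Q_k^{-1/2}),\qquad\text{hence}\qquad \frac1{q_{k+1}}\ge\frac1{Q_k}+\frac12-C_0Q_k^{1/2},$$

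where $C_0$ is absolute. Take $c/\chi$ so small that $C_0Q_k^{1/2}\le1/4$. Then $Q_k$ is nonincreasing, and

$$\frac1{Q_{k+2}}\ge\frac1{Q_k}+\frac12-C_0Q_k^{1/2}.$$

This gives first $Q_k=O(1/k)$, and then $1/Q_k\ge k/4-O(k^{1/2})$. Therefore $q_k\le4/k+O(k^{-3/2})$, and $x_k=x_0\prod_{j<k}(1-q_j)$ is at least a positive constant times $k^{-4}$. The matching upper bound follows from (5.4).

The next example treats the other end of the range.

**Example 5.2** Let $\theta\ge3/2$ and

$$\Phi(x,y)=\big(c(x^3+\tfrac{21}2xe),\ e\big),\qquad e=y-x^2.$$

*If $c^2/\chi$ is large enough, then the iterates leave a fixed neighborhood of the triple solution $0$, for all starting points in a set of density one.*

Put $z=2+\frac{21}2e/x^2$, so that $s=cx^2(1+z)$ and $\rho=cx^3$. The Newton step has $\xi=-x/(1+z)$ and $e^+=-\xi^2$, that is,

$$x^+=\frac z{1+z}\,x,\qquad z^+=T(z):=2-\frac{21}{2z^2}.$$

The following bounds are obtained by evaluation at the endpoints.

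| Interval | Its image under $T$ lies in | $\lvert z/(1+z)\rvert$ exceeds |
|---|---|---|
| $Z_0=[1.95,\,2.001]$ | $[-0.762,\,-0.622]$ | $0.66$ |
| $Z_1=[-0.77,\,-0.62]$ | $[-25.4,\,-15.7]$ | $1.63$ |
| $Z_2=[-26,\,-15]$ | $[1.953,\,1.985]$ | $1$ |

Thus $T$ maps each interval into the interior of the next, cyclically, and three steps multiply $|x|$ by more than $1.07$.

Now consider the regularized step, with $z\in Z_0\cup Z_1\cup Z_2$ and small $x\ne0$. We have $|1+z|\ge0.23$ and $\varphi\le3x^2$, and Lemma 3.1 gives $\|v\|\le5|x|$. As $\theta\ge3/2$, it follows that $\lambda/s^2\le500\chi/c^2$. By (3.5) and (3.6),

$$\xi=-\frac{x}{(1+z)(1+\lambda/s^2)}+o(|x|),\qquad e^+=-\xi^2+o(x^2).$$

By compactness, the cyclic inclusions and the bounds in the last column persist if $c^2/\chi$ is large and $x$ is small. A sequence that reaches $z\in Z_0$ near the origin must therefore leave a fixed neighborhood of it.

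Finally, let $|x|/M\le|y|\le M|x|$. Then $|s|\asymp|x|$, so $\xi=O(x^2)$, $v=O(|x|)$ and $r_1=o(x^2)$. Hence $e^+=o(x^2)$, and $z^+=2+o(1)\in Z_0$. This proves the claim.

The same argument shows that Newton's method is repelled in Example 5.2. With $1<\theta<3/2$, the regularized method converges on this problem from every nearby point, by Theorem 4.1.

Our last example shows that Theorem 4.1 does not extend to multiplicity four.

**Example 5.3** Let $1<\theta<3/2$, $\chi>0$, and

$$\Phi(x,y)=(x^4-xe,\ e),\qquad e=y-x^2-xy^2.$$

*The solution $0$ has multiplicity four, and $\liminf_{k\to\infty} k^4\|u^k\|>0$ for all starting points in a set of density $1/2$.*

Here $s=4x^3-e$, $\rho=x^4$, and

$$e^+=r_1-\xi^2-x\zeta^2-2y\xi\zeta-\xi\zeta^2. \tag{5.5}$$

Since $1<\theta<3/2$ and $5\theta^2-13\theta+9>0$, we can choose $\beta$ with

$$\max\{3,\ (13-5\theta)/2\}<\beta<\min\{4,\ 9/(2\theta)\}.$$

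Let $V=\{x>0,\ x^\beta\le-e\le x^{5/2}\}$.

If $x>0$ and $x/M\le|y|\le Mx$, then $|s|\asymp x$. Lemma 3.1 and (3.2) give $\xi=O(x^2)$, $r_1=o(x^3)$ and $\zeta=-y+O(x^2)$. By (5.5), $e^+=-xy^2+o(x^3)$. So all small points of this sector are mapped into $V$.

On $V$, we have $\varphi\asymp|e|$ and $|e|\le s\le5x^{5/2}$. Hence, for some $C>0$,

$$C^{-1}\min\{x^3,\ x^{(13-5\theta)/2}\}\le w^2\le Cx^{7-\beta\theta}.$$

By the choice of $\beta$, this gives $x^\beta=o(w^2)$ and $w^2=o(x^{5/2})$. In particular, $\varphi=o(w)$. Lemma 3.1 then yields $-\xi\asymp w$, $\zeta=o(w)$ and $r_1=O(\sigma w^2+x^5)=o(w^2)$. By (5.5), $-e^+\asymp w^2$.

Thus $V$ is invariant near $0$, and $x-x^{5/4}\le x^+<x$ on it. The increments of $x_k^{-1/4}$ are therefore bounded, which proves the claim.

Combining Theorem 4.1, Proposition 5.1 and the three examples gives the main result.

**Theorem 5.1** *Fix $\chi>0$ and $\theta\ge0$ in (1.2). Every triple solution of every smooth equation (1.1) is linearly attracting if and only if*

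$$1<\theta<3/2.$$

*For no choice of $\chi$ and $\theta$ are all corank-one solutions of multiplicities three and four linearly attracting. Both assertions remain true when only polynomial mappings of $\mathbb R^2$ are considered.*

## References

[1] A.F. Izmailov and M.V. Solodov. Local convergence of Newton-type methods with cubic regularization for constrained nonlinear equations. Preprint, July 21, 2026.

[2] A. Griewank. The modification of Newton's method for unconstrained optimization by bounding cubic terms. Technical report NA/12 (1981).

[3] Y. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. Math. Program. 108 (2006), 177–205.

[4] A. Griewank. Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35 (1980), 95–111.

[5] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Critical solutions of nonlinear equations: Local attraction for Newton-type methods. Math. Program. 167 (2018), 355–379.

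[6] A.F. Izmailov and M.V. Solodov. A general perturbed Newtonian framework and critical solutions of nonlinear equations. Set-Valued Var. Anal. 33 (2025), Article 3.

[7] A. Griewank and M.R. Osborne. Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. 20 (1983), 747–773.

[8] M.K. Transtrum and J.P. Sethna. Improvements to the Levenberg–Marquardt algorithm for nonlinear least-squares minimization. arXiv:1201.5885 (2012).

[9] D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024).

[10] N. Li and L. Zhi. Computing isolated singular solutions of polynomial systems: Case of breadth one. SIAM J. Numer. Anal. 50 (2012), 354–372.

[11] M. Karapetyants, V. Kolmogorov, and J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026).
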